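# Data-Driven Penalization of the Nearly-Isotonic Graph Fused Lasso: Limit Distribution and Sharp Thresholds for Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nearly-isotonic fused lasso on a directed acyclic graph with $s$ nodes, when both penalization parameters are chosen from the data. For a fixed graph and a base estimator whose limit has a density, we obtain the limit distribution under tuning by Stein's unbiased risk estimate (SURE). The main results concern growing graphs and a Gaussian base estimator with known covariance. For white noise of unit variance, SURE is asymptotically as good as the best penalties in hindsight, uniformly over graphs and signals, once the oracle risk is of larger order than $s^{1/3}(\log s)^{2/3}$. This threshold is exact: on some partial orders SURE has a loss of this order on pure noise, where the oracle risk equals one. We then construct a randomized rule that lowers the threshold to $\log s$, and prove that no rule lowers it further.

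## 1 Introduction

A penalized estimator of a signal on a graph can be used only after its penalties have been chosen. In practice they are chosen from the data being smoothed, whereas most of the theory treats them as deterministic.

Let $G=(V,E)$ be a directed acyclic graph without multiple edges, with $V=\{1,\dots,s\}$ and $s\ge2$. The main example is the Hasse diagram of a partial order. Let $D$ be the incidence matrix, so that $(D\beta)_e=\beta_i-\beta_j$ for $e=(i,j)$. Given a base estimator $y$ of a signal $\mathring\beta\in\mathbb R^s$, and $\lambda=(\lambda^F,\lambda^{NI})\in[0,\infty)^2$, define

$$
\hat\beta(y,\lambda)=\arg\min_\beta\ \tfrac12\|y-\beta\|^2+\operatorname{pen}_\lambda(\beta),\qquad
\operatorname{pen}_\lambda(\beta)=\sum_{(i,j)\in E}\big\{\lambda^F|\beta_i-\beta_j|+\lambda^{NI}(\beta_i-\beta_j)_+\big\}. \tag{1}
$$

The case $\lambda^{NI}=0$ is the fused lasso (Rudin et al., 1992; Tibshirani et al., 2005), and $\lambda^F=0$ is nearly-isotonic regression (Tibshirani et al., 2011). The combination is due to Pastukhov (2024). Pastukhov (2025) showed that it preserves the sum of $y$ and stays within its range, and studied its limit for a fixed graph and deterministic penalties. That paper leaves open the case of data-driven penalties and the case of a growing graph. We treat the two together.

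For ordered linear smoothers, tuning by unbiased risk estimation (Stein, 1981) has a cost that does not depend on the dimension (Kneip, 1994). Less is known for nonlinear estimators, cf. Donoho and Johnstone (1995) and Tibshirani and Rosset (2019). The closest work is Bellec and Zhang (2021), on selection by SURE among finitely many Lipschitz estimators. In that generality a remainder of order $\sqrt s$ in squared error cannot be avoided. Up to logarithms, this is as large as the whole risk of total variation denoising on a two-dimensional grid (Hütter and Rigollet, 2016). Chaudhuri and Chatterjee (2023) show that cross-validated versions of several denoisers nearly attain the known rates of convergence.

Here the comparison is with the smallest loss attainable on the data at hand, over the whole quadrant of penalties, with leading constant one. For Gaussian white noise we find the exact worst-case price of SURE, $s^{1/3}(\log s)^{2/3}$, and that of the best possible rule, $\log s$.

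## 2 Statement of the problem

Let $\varepsilon=y-\mathring\beta$. Except in Section 3, we assume that $\varepsilon\sim N(0,\Sigma)$, where $\Sigma$ is known and has largest eigenvalue $\sigma^2>0$. The loss, the oracle loss and the oracle risk are

$$
L(\lambda)=\|\hat\beta(y,\lambda)-\mathring\beta\|^2,\qquad L^*=\min_\lambda L(\lambda),\qquad R^*=\mathbb E L^*.
$$

Throughout,

$$
\ell=\log s,\qquad \Delta=s^{1/3}(\log s)^{2/3},\qquad \Lambda=[0,\sigma s^4]^2 .
$$

The constants $c,C>0$ do not depend on $s$, $G$, $\mathring\beta$ or $\Sigma$.

**The first rule: SURE.** The *fused groups* of a vector $x$ are the connected components, ignoring directions, of the graph that keeps the edges with $x_i=x_j$. Let $P_x$ be the orthogonal projection onto the vectors that are constant on these groups. With $x=\hat\beta(y,\lambda)$, put

$$
d(\lambda)=\operatorname{tr}(\Sigma P_x),\qquad S(\lambda)=\|y-x\|^2+2d(\lambda). \tag{2}
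$$

For $\Sigma=I$, $d(\lambda)$ is the number of fused groups, the usual estimate of the degrees of freedom (Tibshirani and Taylor, 2011; Pastukhov, 2024). Let $\lambda^S$ minimize $S$. If several fits attain the minimum, we take the lexicographically smallest.

**The second rule: rescaled validation.** Draw $\omega\sim N(0,\Sigma)$ independently of $y$. For $j=0,\dots,\lceil\log_2s\rceil$, put $\alpha_j=2^{-j}$ and

$$
\lambda_j\in\arg\min_{\lambda\in\Lambda}\Big\|\,y-\alpha_j^{-1/2}\omega-\hat\beta\big(y+\alpha_j^{1/2}\omega,\ \sqrt{1+\alpha_j}\,\lambda\big)\Big\|,\qquad x^{(j)}=\hat\beta(y,\lambda_j). \tag{3}
$$

Let $\hat\jmath$ be the largest $j\ge1$ with $\|x^{(j)}-x^{(j-1)}\|>2^j\sigma\sqrt\ell$, or $0$ if there is none. Set $\lambda^V=\lambda_{\hat\jmath}$.

The splitting of $y$ in (3) is that of the coupled bootstrap (Oliveira et al., 2024) and of data fission (Leiner et al., 2025). The choice of $\hat\jmath$ follows the idea of Lepski (1990). Both rules return a solution of (1) for the original $y$, so they retain its sum and range properties.

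We will use the optimality conditions for (1). Put $a=\lambda^F+\lambda^{NI}$ and $b=\lambda^F$. Then $x=\hat\beta(y,\lambda)$ if and only if $y-x=D^Tz$ for some $z$ such that, for each $e=(i,j)$,

$$
z_e=a\ \text{ if }x_i>x_j,\qquad z_e=-b\ \text{ if }x_i<x_j,\qquad z_e\in[-b,a]\ \text{ if }x_i=x_j. \tag{4}
$$

We regard $z$ as a flow and $D^Tz$ as its net outflow. Note that $\|D^Tz\|_1\le s^2\|z\|_\infty$. Conversely, a vector $r$ that sums to zero on a connected set of nodes is the net outflow of a flow on a spanning tree of that set, with $\|z\|_\infty\le\|r\|_1$.

**Lemma 1.**

*(i) The fit is 1-Lipschitz in $y$, and $\|\hat\beta(y,\lambda)-\hat\beta(y,\mu)\|\le s^2\|\lambda-\mu\|_1$.*

*(ii) Every fit $x$, with residual $r=y-x$, is produced by some $\lambda\in[0,s^2\|r\|_1]^2$.*

**Proof of Lemma 1.** (i) A proximal map is 1-Lipschitz. Next, let $x,z$ satisfy (4) for $\lambda$. There is a $z'$ satisfying (4) for $x$ and $\mu$, with $\|z-z'\|_\infty\le\|\lambda-\mu\|_1$. Then $x=\hat\beta(y-D^T(z-z'),\mu)$, which gives the second bound.

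(ii) The sum of $r$ over an upper level set of $x$ equals $a$ times the number of edges leaving the set, plus $b$ times the number entering it. Hence, if $b>\|r\|_1$, the fit is constant on each component of $G$. Routing $r$ along spanning trees shows that $(\|r\|_1,0)$ produces the same fit.

Suppose that $b\le\|r\|_1$. The flow $z+b\mathbf 1$ is nonnegative and $G$ is acyclic, so its entries are at most $\|r+bD^T\mathbf 1\|_1\le s^2\|r\|_1$. Thus (4) remains true when $\lambda^{NI}$ is replaced by $\min(\lambda^{NI},s^2\|r\|_1)$. $\square$

By Lemma 1, the fits with residual norm at most a given constant form a compact set. The map $x\mapsto\operatorname{tr}(\Sigma P_x)$ is lower semicontinuous. Hence all the minima above are attained.

## 3 Asymptotic distribution of the estimator

In this section $G$ and $\mathring\beta$ are fixed. The base estimators satisfy $n^q(y_n-\mathring\beta)\xrightarrow{d}\psi$ for some $q>0$, and need not be Gaussian.

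For $\xi\in\mathbb R^s$ and $\mu\in[0,\infty)^2$, let $w(\xi,\mu)$ minimize $\frac12\|\xi-w\|^2+\operatorname{pen}'_\mu(w)$, where $\operatorname{pen}'_\mu(w)$ is the directional derivative of $\operatorname{pen}_\mu$ at $\mathring\beta$. Let $\mathring P_w$ be the projection for the groups formed by the edges with both $\mathring\beta_i=\mathring\beta_j$ and $w_i=w_j$. Fix a covariance matrix $\Sigma$. Let $\Psi(\xi)$ be the lexicographically smallest minimizer of

$$
\|\xi-w\|^2+2\operatorname{tr}(\Sigma\mathring P_w)\quad\text{over } \{w(\xi,\mu):\mu\in[0,\infty)^2\}.
$$

**Theorem 1.** *Assume that $\psi$ has a Lebesgue density, and let $\lambda_n^S$ be computed from $y_n$ with covariance $n^{-2q}\Sigma$ in (2). Then*

$$
n^q\big(\hat\beta(y_n,\lambda^S_n)-\mathring\beta\big)\xrightarrow{d}\Psi(\psi).
$$

**Proof of Theorem 1.** Substitute $\xi_n=n^q(y_n-\mathring\beta)$, $w=n^q(\beta-\mathring\beta)$ and $\mu=n^q\lambda$. Comparison with $\mu=0$ shows that, for both criteria, only fits with $\|\xi_n-w\|^2\le2\operatorname{tr}\Sigma$ matter.

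Suppose that $\|\xi_n\|\le B$. All these fits then lie in a fixed open ball. For large $n$, on this ball and for all $\mu$,

$$
\operatorname{pen}_\mu(n^q\mathring\beta+w)-\operatorname{pen}_\mu(n^q\mathring\beta)=\operatorname{pen}'_\mu(w),
$$

and the two notions of fused group agree. By convexity, a point of the ball solves one penalized problem if and only if it solves the other. Therefore $\Psi$ is well defined, and the rescaled estimator equals $\Psi(\xi_n)$ with probability tending to one.

By the Tarski–Seidenberg theorem, $\Psi$ is semialgebraic. It is therefore continuous outside a Lebesgue null set, and the continuous mapping theorem applies. $\square$

A related fixed-dimensional limit for cross-validated ridge and lasso is obtained by Adusumilli et al. (2026). Theorem 1 shows that tuning preserves the rate $n^q$, but says nothing about the dependence on $s$. We turn to this next.

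## 4 Oracle inequalities for a general graph

**Theorem 2.** *Assume that the eigenvalues of $\Sigma$ lie in $[\sigma^2/s,\sigma^2]$. For every $p\ge1$ there is a $C$ such that, for every $G$ and $\mathring\beta$, with probability at least $1-Cs^{-p}$,*

$$
L(\lambda^S)\le L^*+C\big\{(L^*)^{1/4}(\sigma^2\Delta)^{3/4}+\sigma^2\Delta\big\}.
$$

*The same inequality holds with $\mathbb EL(\lambda^S)$ and $R^*$ in place of $L(\lambda^S)$ and $L^*$.*

In the proofs of this section we rescale so that $\sigma=1$. By increasing $C$, we may assume that $s$ is large. Put $W(\lambda)=d(\lambda)-\langle\varepsilon,\hat\beta(y,\lambda)-\mathring\beta\rangle$, so that

$$
S(\lambda)=\|\varepsilon\|^2+L(\lambda)+2W(\lambda). \tag{5}
$$

The main step is a uniform bound on $W$. A union bound over a net of penalties does not suffice by itself, because $d$ is discontinuous in $\lambda$.

**Lemma 2.** *Under the assumptions of Theorem 2, with probability at least $1-Cs^{-p}$, we have $\|\varepsilon\|\le2\sqrt s$ and*

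$$
|W(\lambda)|\le C\{L(\lambda)^{1/4}\Delta^{3/4}+\ell\}\quad\text{for all }\lambda\text{ with }L(\lambda)\le16s.
$$

**Proof of Lemma 2.** The event $\|\varepsilon\|\le2\sqrt s$ has probability at least $1-e^{-s/2}$. On it, the fits in question have $\|r\|_1\le6s$. Since $L$ and $W$ depend on $\lambda$ only through the fit, Lemma 1 allows us to assume that $\lambda\in\Lambda$.

*Step 1: a fixed penalty.* The *pattern* $\pi$ of $x$ is the vector of signs of $Dx$. It determines $P=P_x$. Let $Z_\pi(\lambda)$ be the box of flows allowed by (4), and let $\mathcal C_\pi(\lambda)$ be the set of $y$ whose fit has pattern $\pi$.

By (4), the sets $\mathcal C_\pi(\lambda)$ are convex, and they partition $\mathbb R^s$. On $\mathcal C_\pi(\lambda)$ the fit is $P(y-D^Tz)$, where $PD^Tz$ does not depend on $z\in Z_\pi(\lambda)$. Thus the Jacobian of the fit is $P$ almost everywhere.

Write $\varepsilon=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal, and put $g(\zeta)=\Sigma^{1/2}(\hat\beta(y,\lambda)-\mathring\beta)$. The map $g$ is 1-Lipschitz. Its Jacobian $\Sigma^{1/2}P\Sigma^{1/2}$ has eigenvalues in $[0,1]$ and trace $d$. For $|t|\le1/2$, the map $\zeta\mapsto\zeta+tg(\zeta)$ is a bi-Lipschitz bijection. A change of variables, the finite-dimensional case of the formula of Ramer (1974), gives

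$$
\mathbb E\Big[\det(I+t\nabla g)\exp\big(-t\langle\zeta,g\rangle-t^2\|g\|^2/2\big)\Big]=1.
$$

We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\|g\|^2\le L$. Markov's inequality therefore yields

$$
\mathbb P\{H_t(y,\lambda)>h\}\le e^{-h},\qquad H_t=tW-t^2(L+d). \tag{6}
$$

*Step 2: nearby penalties.* Let $\eta=s^{-p-20}$ and $\Lambda'=\{\lambda\in\Lambda:a+b\ge\eta\}$. Fix $\lambda_0\in\Lambda'$ and a pattern $\pi$. Let $z^0$ be the centre of $Z_\pi(\lambda_0)$. Let $\rho\in\{1,\dots,s\}^s$ have pattern $\pi$; it is obtained by ranking the distinct values of any vector with that pattern. Define the affine map

$$
\Phi_\pi(y)=y+\eta\rho-\eta(I-P)(y-D^Tz^0).
$$

We claim that $\Phi_\pi$ maps $\mathcal C_\pi(\lambda)$ into $\mathcal C_\pi(\lambda_0)$ whenever $\|\lambda-\lambda_0\|_1\le\eta^3$.

Let $y=x+D^Tz$, where $x$ has pattern $\pi$ and $z\in Z_\pi(\lambda)$. Choose $z'\in Z_\pi(\lambda_0)$ with $\|z-z'\|_\infty\le\eta^3$. Put $\nu=D^T(z-z')$, so that $\|\nu\|_1\le s^2\eta^3$. Since $PD^T(z'-z^0)=0$,

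$$
\Phi_\pi(y)=\big[x+\eta\rho+P\nu\big]+D^T\big[(1-\eta)z'+\eta z^0\big]+(1-\eta)(I-P)\nu .
$$

The first bracket has pattern $\pi$, because $2\|P\nu\|_\infty<\eta$. On edges inside groups, the second bracket is at distance at least $\eta^2/2$ from the ends of the allowed interval. The last term sums to zero on each group, so it can be routed inside the groups by a flow of size at most $2s^2\eta^3\le\eta^2/2$. This proves the claim, and shows that the fit at $(\Phi_\pi(y),\lambda_0)$ is the first bracket.

The map moves such a $y$ by at most $\eta s^7$ and moves the fit by at most $\eta s^2$. It leaves $d$ unchanged, and its determinant is at least $(1-\eta)^s\ge1/2$. Also $\|x-y\|\le 2s^6$ for $\lambda\in\Lambda$. Consequently, if $\|\varepsilon\|\le2\sqrt s$, then $H_t$ changes by at most one, and the Gaussian density changes by a factor of at most two.

Let $\mathcal B_\pi$ be the set of $y$ with $\|\varepsilon\|\le2\sqrt s$ for which some $\lambda\in\Lambda'$ within $\eta^3$ of $\lambda_0$ gives pattern $\pi$ and $H_t(y,\lambda)>h+1$. We have shown that

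$$
\mathbb P(\mathcal B_\pi)\le4\,\mathbb P(\Phi_\pi\mathcal B_\pi)\le4\,\mathbb P\{y\in\mathcal C_\pi(\lambda_0),\ H_t(y,\lambda_0)>h\}.
$$

The events on the right are disjoint. Hence (6) gives $\sum_\pi\mathbb P(\mathcal B_\pi)\le4e^{-h}$, whatever the number of patterns.

*Step 3: all penalties.* Take a union bound over an $\eta^3$-net of $\Lambda'$ with at most $s^C$ points, and over $t=\pm2^{-j}$, $1\le j\le\log_2s$. With $h=C\ell$, we obtain, with the required probability,

$$
|W|\le|t|(L+d)+C\ell/|t|\quad\text{on }\Lambda',\text{ for all these }t.
$$

When $L\le17s$, optimizing over $t$ gives

$$
|W|\le C\big\{\sqrt{(L+d)\ell}+\ell\big\}. \tag{7}
$$

If $a+b<\eta$, the fits at $\lambda$ and at $(\eta,0)$ are both within $s^2\eta$ of $y$. Outside an event of probability at most $Cs^5\eta$, all coordinates of $y$ differ by more than $2s^2\eta$. Then both fits have $P=I$, and (7) extends to $\lambda$.

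Finally, $d\le|W|+2\sqrt{sL}$, and $L\le4\sqrt{sL}$ when $L\le16s$. Substituting into (7) gives $|W|\le C\{(sL)^{1/4}\ell^{1/2}+\ell\}$, which is the assertion. $\square$

**Proof of Theorem 2.** Since $S(\lambda^S)\le S(0)\le2s$, we always have $L(\lambda^S)\le2\|\varepsilon\|^2+4s$. On the event of Lemma 2, its bound therefore applies both to $\lambda^S$ and to the oracle. By (5),

$$
L(\lambda^S)\le L^*+C\{L(\lambda^S)^{1/4}\Delta^{3/4}+\ell\}.
$$

Young's inequality gives $L(\lambda^S)\le2L^*+C\Delta$. Substituting this on the right proves the first statement. For the second, take $p=2$, use Jensen's inequality, and bound the contribution of the exceptional event by the Cauchy–Schwarz inequality. $\square$

For example, if $R^*$ is of order $\sqrt s$, the remainder is of order $s^{3/8}\sqrt{\log s}$. The second rule remains efficient at much smaller oracle risks, and it allows a singular covariance.

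**Theorem 3.** *For every $p\ge1$ there is a $C$ such that, for every $G$, $\mathring\beta$ and $\Sigma$, with probability at least $1-Cs^{-p}$,*

$$
L(\lambda^V)\le L^*+C\big\{(L^*)^{3/4}(\sigma^2\log s)^{1/4}+\sigma^2\log s\big\}.
$$

*The same inequality holds with $\mathbb EL(\lambda^V)$ and $R^*$ in place of $L(\lambda^V)$ and $L^*$.*

**Proof of Theorem 3.** First, we compare two noise levels. For $t\ge1$, let

$$
h_t=h_t(\xi,\lambda)=\hat\beta(\mathring\beta+t\xi,\,t\lambda)-\mathring\beta .
$$

Then $\xi-h_t/t$ is a subgradient of $\operatorname{pen}_\lambda$ at $\mathring\beta+h_t$. Monotonicity of the subdifferential gives $\langle h_1-h_t/t,\ h_t-h_1\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|h_t\|-\|h_1\|)(\|h_t\|-t\|h_1\|)\le0$, that is,

$$
\|h_1(\xi,\lambda)\|\le\|h_t(\xi,\lambda)\|\le t\|h_1(\xi,\lambda)\|. \tag{8}
$$

This is the classical monotonicity of a proximal step in its length (cf. Beck, 2017). It is the reason for rescaling the penalty in (3).

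Second, fix $j$ and put

$$
\alpha=\alpha_j,\qquad t=\sqrt{1+\alpha},\qquad \varepsilon'=(\varepsilon+\sqrt\alpha\,\omega)/t,\qquad \varepsilon''=\varepsilon-\omega/\sqrt\alpha .
$$

The vectors $\varepsilon'$ and $\varepsilon''$ are independent, with covariances $\Sigma$ and $(1+1/\alpha)\Sigma$. The function $\xi\mapsto\|h_1(\xi,\lambda)\|$ is 1-Lipschitz, so it concentrates around the same mean at $\varepsilon$ and at $\varepsilon'$ (cf. van de Geer and Wainwright, 2017). Given $\varepsilon'$, the inner product $\langle\varepsilon'',h_t(\varepsilon',\lambda)\rangle$ is a centred Gaussian variable.

Apply these two facts on an $s^{-4}$-net of $\Lambda$, and extend to $\Lambda$ by Lemma 1(i). With probability at least $1-Cs^{-p-1}$, we get $\|\varepsilon\|\le2\sqrt s$ and, for all $\lambda\in\Lambda$,

$$
\big|\,\|h_1(\varepsilon,\lambda)\|-\|h_1(\varepsilon',\lambda)\|\,\big|\le C\sqrt\ell,\qquad
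|\langle\varepsilon'',h_t(\varepsilon',\lambda)\rangle|\le C\sqrt{\ell/\alpha}\,\|h_t(\varepsilon',\lambda)\|+C. \tag{9}
$$

On this event $L^*\le4s$, so by Lemma 1(ii) the oracle loss is attained at some $\lambda^*\in\Lambda$. Since $\lambda_j$ minimizes $\|\varepsilon''-h_t(\varepsilon',\lambda)\|^2$, the second bound in (9) gives

$$
\|h_t(\varepsilon',\lambda_j)\|\le\|h_t(\varepsilon',\lambda^*)\|+C\sqrt{\ell/\alpha}.
$$

Apply (8) and the first bound in (9) to both sides, and take a union bound over $j$. We obtain, for all $j$,

$$
\|x^{(j)}-\mathring\beta\|\le(1+2^{-j})\sqrt{L^*}+C2^{j/2}\sqrt\ell. \tag{10}
$$

Third, put $\theta=1+\sqrt{L^*/\ell}$. If $\hat\jmath\ge1$, its definition and (10) imply

$$
2^{\hat\jmath}\sqrt\ell\le4\sqrt{L^*}+C2^{\hat\jmath/2}\sqrt\ell .
$$

Hence $2^{\hat\jmath}\le C\theta$ in all cases. Choose $j$ with $\sqrt\theta\le2^j\le2\sqrt\theta$, which is possible because $L^*\le4s$. If $\hat\jmath\ge j$, use (10) at $\hat\jmath$. If $\hat\jmath<j$, use (10) at $j$ together with $\|x^{(\hat\jmath)}-x^{(j)}\|\le2^{j+1}\sqrt\ell$. In both cases,

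$$
\sqrt{L(\lambda^V)}\le\sqrt{L^*}+C\sqrt{\ell\theta}.
$$

Squaring proves the first statement. The second follows by taking $p=30$, since $L\le(\|\varepsilon\|+2s^6)^2$ on $\Lambda$. $\square$

Theorems 2 and 3 also hold, with the same proofs, if the rule and the oracle are both restricted to $\lambda^{NI}=0$, or both to $\lambda^F=0$. Thus they cover the ordinary graph fused lasso and nearly-isotonic regression.

## 5 Sharpness of the oracle inequalities

**Theorem 4.** *Let $\Sigma=I$. For all large $s$ there are Hasse diagrams $G_s$ and $G_s'$, each with $s$ nodes, with the following properties.*

*(i) On $G_s$ with $\mathring\beta=0$, we have $R^*=1$, while*
$$\mathbb P\{L(\lambda^S)\ge c\,s^{1/3}(\log s)^{2/3}\}\to1 .$$

*(ii) On $G'_s$ there is a finite set of signals, each with $\inf_\lambda\mathbb EL(\lambda)\le C$, over which every estimator, randomized or not, has maximal risk at least $c\log s$.*

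We first describe the idea. Place many nodes between a common lower bound and a common upper bound. Their noise pushes the two bounds apart, and the fusion penalty pulls them together. Near the balance a narrow gap opens, and the number of observations inside it makes SURE fluctuate by more than the loss. We build many such units, and arrange that the two penalties select which of them open.

**The graph.** Let $K,M\le s^{1/40}$, and let $J_1,\dots,J_M$ be sets with union $\{1,\dots,K\}$. Put $N=\lfloor s/(4K)\rfloor$ and $Q=\lceil s^{3/4}\rceil$. Let $w$ be an integer with $s^{0.9}\le w\le N/6$.

A *block* is a complete bipartite graph directed from its sources to its sinks, with the two parts differing in size by at most one. The graph consists of a ground block $O$ and $K$ units. Unit $k$ contains:

- a block $T_k$ with $N$ nodes;
- a set $A_k$ of $w$ nodes, each with one edge from $O$ and one edge to $T_k$;
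- a chain of blocks from $T_k$ to $O$, in which consecutive blocks are joined by *links*. There is one link for each $l$ with $k\in J_l$, and the intermediate blocks have $200QM^2$ nodes each.

Link $l$ consists of $M-l$ edges directed towards $O$ and $Ql^2$ edges directed towards $T_k$. The intermediate blocks contain $O(s^{0.85})$ nodes in total. The block $O$ takes all remaining nodes, of which there are at least $s/2$.

External edges leave a block at a source and enter it at a sink, and no node of a block receives more than one external edge. The blocks are large enough for this. The only directed paths of length two pass through the sets $A_k$, their ends are not adjacent, and there are no longer paths. So the graph is a connected Hasse diagram.

**The penalties and the fit.** Given $\tau\in[w/4,w/2]$ and $j\le M$, define $\lambda^{(j)}$ by

$$
b=\frac{\tau}{w+Q(2jM-j^2)}\in\Big[\frac18,\frac12\Big],\qquad a=2Qjb .
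$$

The largest net flow that link $l$ can carry towards $O$ is then

$$
(M-l)a+Ql^2b=\kappa+Qb(l-j)^2,\qquad\text{where }\kappa=\tau-wb\ge Q/8. \tag{11}
$$

Thus link $j$ is the weakest, and it is present exactly in the units $k\in J_j$.

For $k\in J_j$, let $U_k$ consist of $T_k$ and the blocks preceding link $j$. Let $U_0$ be the complement of $\bigcup_{k\in J_j}(U_k\cup A_k)$. Define $v_k$ and $u$ as the unique solutions of

$$
\sum_{i\in U_k}(y_i-v_k)+\sum_{i\in A_k}(y_i-v_k)_+=\tau,\qquad
\sum_{i\in U_0}(u-y_i)+\sum_{k\in J_j}\sum_{i\in A_k}(u-y_i)_+=|J_j|\tau. \tag{12}
$$

**Lemma 3.** *Let $s$ be large. Suppose that $\|y\|_\infty\le\log s$ and $u<v_k$ for all $k\in J_j$. Suppose also that the following are at most $s^{0.7}$ in absolute value: the sum of $y$ over each block, each $\sum_{i\in A_k}(y_i)_+-\tau$, each $Nv_k$, and $Nu$.*

*Then $\hat\beta(y,\lambda^{(j)})$ equals $u$ on $U_0$. For $k\in J_j$, it equals $v_k$ on $U_k$ and $\min\{\max(y_i,u),v_k\}$ at $i\in A_k$.*

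**Proof of Lemma 3.** Call the stated vector $x$, and put $v_k=u$ for $k\notin J_j$. We construct a flow satisfying (4).

At $i\in A_k$, put $-b+(u-y_i)_+$ on the entering edge and $-b+(y_i-v_k)_+$ on the leaving edge. The net outflow is $y_i-x_i$, and (4) holds because $a\ge Q/4$.

Next, consider a link of unit $k$, and let $U$ be the union of the blocks preceding it. The blocks of the unit are balanced if each link carries towards $O$ the net flow

$$
F=\sum_{i\in U}(y_i-x_i)+\sum_{i\in A_k}(y_i-v_k)_+-wb=\kappa+O(Ms^{0.7})=\kappa+o(Q).
$$

For a link $l\ne j$, the vector $x$ takes the same value on both sides, and $0\le F\le\kappa+Q/8$. This flow is allowed by (11). For link $j$, equation (12) gives $F=\kappa$ exactly, so all its edges are saturated, as (4) requires. The equations (12) also give $\sum_i(y_i-x_i)=0$, so $O$ is balanced.

It remains to route, inside each block, a vector $r$ with zero sum and $\|r\|_\infty\le a+2\log s\le2QM$. Let the block have $n_1$ sources and $n_2$ sinks, and let $\bar r$ be the sum of $r$ over the sources. On the edge $(i,i')$ put

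$$
\frac{r_i}{n_2}-\frac{r_{i'}}{n_1}-\frac{\bar r}{n_1n_2}.
$$

This flow has net outflow $r$. Its entries are at most $6QM/(100QM^2)\le b$ in absolute value. $\square$

**Proof of Theorem 4.** Write $m(v)=\mathbb E(\varepsilon_1-v)_+$, so that $m(0)=(2\pi)^{-1/2}$.

*Part (i).* Let $K'=\lfloor(\log_2s)/40\rfloor$, $K=2K'$ and $M=2^{K'}$. Divide the units into $K'$ pairs, and let $J_1,\dots,J_M$ be all the sets containing exactly one unit from each pair. Put

$$
w=\lfloor N/6\rfloor,\qquad h=\gamma w^{2/3},\qquad\tau=wm(0)-h,
$$

where $\gamma\in(0,1)$ is a constant chosen below. Every fit has the same mean as $y$, and for large $\lambda^F$ the fit is constant. Hence $L^*=s\bar\varepsilon^2$ and $R^*=1$.

First, we locate the solutions of (12). Define deterministic numbers $v^\circ$ and $u^\circ$ by

$$
-Nv^\circ+wm(v^\circ)=\tau,\qquad \{s-K'(N+w)\}u^\circ+K'wm(-u^\circ)=K'\tau .
$$

Since $-1\le m'\le0$, we have $h/(N+w)\le v^\circ\le h/N$ and $-h/N\le u^\circ<0$.

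By Gaussian concentration and a union bound over $j$ and $k$, with probability tending to one these numbers satisfy (12) up to an error $O(\sqrt s\log s+s^{0.85}h/N)$. The left sides of (12) have slopes at least $N$ in absolute value. Therefore, simultaneously for all $j$ and $k\in J_j$,

$$
|u-u^\circ|\le s^{-0.45},\qquad|v_k-v^\circ|\le s^{-0.45}.
$$

The assumptions of Lemma 3 then hold for all $j$, with probability tending to one. In particular,

$$
L(\lambda^{(j)})\le4sh^2/N^2\le C\gamma^2Kw^{1/3}. \tag{13}
$$

Second, we evaluate $W(\lambda^{(j)})$. Define

$$
\Gamma_k(v)=\sum_{i\in A_k}\big\{1\{\varepsilon_i>v\}-\varepsilon_i(\varepsilon_i-v)_+\big\}.
$$

It has mean zero for each $v$, by Stein's identity. By Lemma 3, the fit has at most

$$
1+K'+\sum_{k\in J_j}\#\{i\in A_k:u<\varepsilon_i\le v_k\}
$$

groups. Consequently,

$$
W(\lambda^{(j)})\le\sum_{k\in J_j}\{\Gamma_k(u)-\Gamma_k(v_k)\}+1+K'-u\sum_{i\in V}\varepsilon_i-\sum_{k\in J_j}(v_k-u)\sum_{i\in U_k}\varepsilon_i .
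$$

The terms after the first sum are $O_P(s^{0.2})$, uniformly in $j$.

Within distance $s^{-0.45}$ of $u^\circ$ or $v^\circ$, the increments of $\Gamma_k$ have variance $O(s^{0.55})$. Bernstein's inequality on a grid of mesh $1/s$ bounds all of them by $O(s^{0.3})$, with probability tending to one. The bound extends between grid points, because the indicator part is monotone and the other part is $\|\varepsilon\|_1$-Lipschitz. Hence, uniformly in $j$,

$$
W(\lambda^{(j)})\le\sum_{k\in J_j}X_k+O_P(Ks^{0.3}),\qquad X_k=\Gamma_k(u^\circ)-\Gamma_k(v^\circ). \tag{14}
$$

Third, we choose $j$. The variables $X_k$ are independent, identically distributed and centred. Each is a sum of $w$ independent terms whose second and fourth moments are of order $v^\circ-u^\circ\asymp h/w$. Thus $\mathbb EX_k^2\asymp h$ and $\mathbb EX_k^4\le Ch^2$ for large $s$, with constants that do not depend on $\gamma$. By Hölder's inequality,

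$$
\mathbb E\min(X_1,X_2)=-\tfrac12\mathbb E|X_1-X_2|\le-c\sqrt h .
$$

Let $J_j$ contain, from each pair, the unit with the smaller $X_k$. By Chebyshev's inequality, $\sum_{k\in J_j}X_k\le-cK\sqrt h$ with probability tending to one. Together with (5), (13) and (14), this gives

$$
S(\lambda^S)-\|\varepsilon\|^2\le S(\lambda^{(j)})-\|\varepsilon\|^2\le(C\gamma^2-c\sqrt\gamma)Kw^{1/3}.
$$

Since $Kw^{1/3}\asymp\Delta$, a small fixed $\gamma$ makes the right side at most $-c\Delta$. By (5), $|W(\lambda^S)|\ge c\Delta/2$. Lemma 2 applies to $\lambda^S$, and $\ell=o(\Delta)$. It therefore forces $L(\lambda^S)\ge c\Delta$, with probability tending to one.

*Part (ii).* Let $K=M=\lfloor s^{1/40}\rfloor$, $J_j=\{j\}$, $w=\lfloor N/\log s\rfloor$ and $\tau=wm(0)$. Let the $j$th signal equal $\delta$ on $T_j$ and zero elsewhere, where $\delta>0$ and $N\delta^2=(\log K)/4$.

Under this signal, consider $\lambda^{(j)}$, for which $U_j=T_j$. At $v_j=\delta$, the error in the first equation of (12) has second moment at most $N+w+w^2\delta^2\le CN$. At $u=0$, the error in the second has second moment at most $s$. The slopes are at least $N$ and $s/2$ in absolute value, so

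$$
\mathbb E(v_j-\delta)^2\le C/N,\qquad\mathbb Eu^2\le4/s .
$$

Since $N\delta^2\to\infty$, the assumptions of Lemma 3 hold with probability tending to one. When they hold,

$$
L(\lambda^{(j)})\le su^2+N(v_j-\delta)^2+wv_j^2,
$$

and the right side has bounded expectation. Thus $\sqrt{L(\lambda^{(j)})}$ has a bounded median. It is a 1-Lipschitz function of $\varepsilon$, so $\mathbb EL(\lambda^{(j)})\le C$.

On the other hand, the $K$ signals have pairwise squared distances $(\log K)/2$ and pairwise Kullback–Leibler divergences $(\log K)/4$. By Fano's inequality, every test among them has maximal error probability at least $1/2$ for large $K$. Every estimator therefore has maximal risk at least $(\log K)/16\ge c\log s$. $\square$

We can now state the two thresholds. Let $\Sigma=I$ and $1\le r_s\le s/2$. Call a tuning rule $\hat\lambda$ *efficient above $r_s$* if $\sup\mathbb EL(\hat\lambda)/R^*\to1$. The supremum is over all directed acyclic graphs with $s$ nodes and all signals with $R^*\ge r_s$.

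**Corollary 1.** *SURE is efficient above $r_s$ if and only if*

$$
\frac{r_s}{s^{1/3}(\log s)^{2/3}}\to\infty .
$$

*Some rule is efficient above $r_s$ if and only if $r_s/\log s\to\infty$, and in that case $\lambda^V$ is.*

**Proof of Corollary 1.** Sufficiency follows from Theorems 2 and 3. For necessity, take the graphs of Theorem 4 with $s-\lceil r_s\rceil$ nodes, and add $\lceil r_s\rceil$ isolated nodes with zero signal. These nodes add $\lceil r_s\rceil$ to the oracle risk and to the risk of every tuning rule. They do not affect the choice made by SURE, and for any other rule they act only as randomization.

Hence $r_s\le R^*\le r_s+C$. The risk of SURE exceeds $R^*$ by at least $c\Delta$ on the first graph. The risk of any rule exceeds $R^*$ by at least $c\log s$ at some signal on the second. $\square$

## 6 Conclusions

For a fixed graph, tuning by SURE preserves the rate of the base estimator, and the limit is obtained by tuning the limiting problem. For a growing graph with Gaussian white noise, the worst-case threshold for efficiency is $s^{1/3}(\log s)^{2/3}$ for SURE and $\log s$ for the best rule. Rescaled validation attains the second threshold without any knowledge of the signal.

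The lower bounds use both penalties and specially constructed partial orders. The exact thresholds for a single penalty, or for regular grids, may be smaller. The oracle inequalities assume a Gaussian base estimator with known covariance, and their extension to the empirical probability mass function on a growing support remains open.
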